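\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\game}{(\ell,\cZ,\cF)}
\newcommand{\tr}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Deterministic Opponent for Piecewise Linear Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online convex optimization, lower bounds on regret are usually obtained from a random opponent. This is how Flajolet and Jaillet proved that a game with piecewise linear losses on a bounded polyhedron is either trivial or has minimax regret $\Omega(\sqrt{T})$. We give a short proof of their theorem that uses neither probability nor minimax duality. The opponent keeps track of one number, a threshold, and chooses its move by comparing the player's possible losses with it. The rate $\sqrt{T}$ comes from expanding the square of a sum. The bound holds at every horizon and requires no regularity in the opponent's move. The same idea also gives a short proof of their $\Omega(\log T)$ bound for linear losses on the Euclidean ball.
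\end{abstract}

\section{Introduction}

Online convex optimization models repeated decision making as a game of $T$ rounds between a player and an opponent. In round $t$ the player selects $f_t\in\cF$, the opponent answers with $z_t\in\cZ$, and the player pays $\ell(z_t,f_t)$. The regret compares the total payment with that of the best fixed decision:
\[
r_T=\sum_{t=1}^T\ell(z_t,f_t)-\inf_{f\in\cF}\sum_{t=1}^T\ell(z_t,f).
\]
The difficulty of learning is measured by the growth of the value of the game,
\begin{equation}\label{eq-value}
R_T\game=\inf_{f_1\in\cF}\,\sup_{z_1\in\cZ}\cdots\inf_{f_T\in\cF}\,\sup_{z_T\in\cZ}\ r_T .
\end{equation}
Flajolet and Jaillet \cite{FJ} study this growth for the piecewise linear losses
\begin{equation}\label{eq-loss}
\ell(z,f)=\max_{x\in\cX(z)}\,(C(z)f+c(z))^\tr x,
\end{equation}
in which each move $z$ specifies a matrix $C(z)$, a vector $c(z)$, and a finite set or polyhedron $\cX(z)$. Their main theorem \cite[Theorem 2]{FJ} is a dichotomy for polyhedral $\cF$: unless a single decision is optimal against every $z$, the value is $\Omega(\sqrt{T})$. Our purpose is to prove this theorem more simply. We work under the following assumption.

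\begin{assumption}\label{assumption}
The sets $\cZ$ and $\cX(z)$ are non-empty. The set $\cF\subset\mathbb{R}^{d_f}$ is non-empty, convex and compact. The loss $\ell$ is finite on $\cZ\times\cF$.
\end{assumption}

In \cite{FJ} it is also assumed that $\cZ$ is compact, that $\ell$ is bounded, and that either $\cZ$ is finite or $\ell$ is continuous in $z$. Our proof of the dichotomy needs none of these conditions.

\paragraph{Contributions.}
In \eqref{eq-value} the opponent sees $f_t$ before choosing $z_t$. An i.i.d.\ opponent discards this information, so its distribution has to be balanced in advance. Our opponent uses the information, and there is no distribution to find or to analyze.
\begin{enumerate}
\item We prove the dichotomy in the form $R_T\game\ge c\sqrt{T}$ for all $T\ge1$ (Theorem~\ref{thm-main}). One loss serves as an objective and finitely many others as constraints. The opponent plays a constraint that $f_t$ violates if there is one, and the objective otherwise. The analysis rests on the identity
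\begin{equation}\label{eq-square}
\sum_{t=1}^{n}d_t\,(d_t+\dots+d_n)=\frac12\Big(\sum_{t=1}^n d_t\Big)^2+\frac12\sum_{t=1}^n d_t^2 .
\end{equation}
The complete argument is in Appendices \ref{proof-piece}--\ref{proof-main}.
\item As a by-product, we reprove the $\Theta(\log T)$ rate of \cite[Theorem 5]{FJ} for the Euclidean ball (Theorem~\ref{thm-ball}). This part is not needed for the dichotomy.
\end{enumerate}

\subsection{Applications}
We recall from \cite{FJ} the main sources of losses of the form \eqref{eq-loss}.

\paragraph{Online linear optimization.}
The loss is $z^\tr f$. The set $\cF$ is a polyhedron in the experts problem, where it is a simplex, and in combinatorial problems, where it is the convex hull of finitely many paths, trees or matchings.

\paragraph{Losses defined by a best response.}
In zero-sum Stackelberg games and two-stage linear programs, the loss is the value of an optimization problem that is solved after $f$ has been chosen.

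\paragraph{Online prediction with side information.}
The hinge and absolute losses are maxima of two affine functions. Here $\cF$ is often a ball. Section~\ref{sec-lower} shows on an example that our opponent can still be used.

\subsection{Related work}
The proof of the dichotomy in \cite{FJ} builds on Abernethy, Agarwal, Bartlett and Rakhlin \cite{AABR}. These authors express $R_T$ through minimax duality as a supremum over stochastic processes. With the central limit theorem, they obtain $\Omega(\sqrt{T})$ from a distribution on $\cZ$ under which two essentially different decisions are both optimal. Flajolet and Jaillet show that such an equalizing distribution exists. They pass to a finite subset of $\cZ$, follow the equivalence classes of optimal decisions along a segment of distributions, and find a tie by a connectedness argument. We keep two ingredients of their proof: compactness, to select finitely many moves, and a linear program with one parameter. The minimax representation, the equivalence classes, the search for a tie and the limit theorem all disappear.

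For games with finitely many actions, the gap between zero and $\sqrt{T}$ appears earlier in Antos, Bart\'ok, P\'al and Szepesv\'ari \cite{ABPS}, also with a random opponent. The graph of our function $\psi$ is an analogue of their planar chain of non-dominated actions. Deterministic opponents are known for particular games. One can be read from Cover's exact solution of the two-expert game \cite{Cover}. Another, due to Abernethy, Bartlett, Rakhlin and Tewari \cite{ABRT}, plays orthogonal vectors in a ball of dimension at least three.

Identity \eqref{eq-square} is Zinkevich's analysis of gradient descent \cite{Zinkevich} in the case where it is an equality; see \cite{MH} for a recent account of the equality conditions. The closest use of this calculation is by Gofer and Mansour \cite{GM}. They show that gradient descent and related algorithms incur large regret, at some time, on every sequence with large quadratic variation. Their bounds concern a specified family of algorithms. Our opponent runs such an algorithm itself and prevents an arbitrary player from doing better in any round. Building a deterministic opponent by simulating one strategy of the other side is a known device in game-theoretic probability, see Miyabe and Takemura \cite{MT}. For the ball, we use the summation by parts formula for Follow-The-Leader given by Huang, Lattimore, Gy\"orgy and Szepesv\'ari \cite{HLGS}, who also prove logarithmic upper and lower bounds on curved sets.

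\paragraph{Notations and standard facts.}
We write $\norm{\cdot}$ for the Euclidean norm, $B_2(0,1)$ for its closed unit ball, and $\conv$ for the convex hull. We use two textbook facts \cite{Schrijver}. First, a coordinate projection of a polyhedron is a polyhedron. Second, a non-empty polyhedron has a finite subset on which every linear form that is bounded above on the polyhedron attains its maximum. By the second fact, each $\ell(z,\cdot)$ is a maximum of finitely many affine functions on $\cF$. This is the only property of \eqref{eq-loss} that we need. Proofs are given in the Appendix.

\section{Lower bounds}\label{sec-lower}

We begin with the exceptional case of the dichotomy.

\begin{definition}[From \cite{FJ}]
The game $\game$ is trivial if some $f\in\cF$ minimizes $\ell(z,\cdot)$ over $\cF$ for all $z\in\cZ$ at once.
\end{definition}

Subtracting a function of $z$ from $\ell$ affects neither regret, triviality nor piecewise linearity. In this section and its proofs we therefore assume that
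\[
\min_{f\in\cF}\ell(z,f)=0\qquad\text{for all }z\in\cZ .
\]
The game is then non-trivial exactly when the losses have no common zero. In that case, keeping some losses small forces another one to be large. To measure this trade-off, we associate with a move $z_0\in\cZ$ and a finite set $S\subseteq\cZ$ the function
\begin{equation}\label{eq-psi}
\psi(s)=\min\{\,\ell(z_0,f)\ :\ f\in\cF,\ \ \ell(z,f)\le s\ \text{ for all }z\in S\,\}.
\end{equation}
We call $s$ the threshold. By compactness, the minimum is attained whenever the constraints are feasible. Otherwise we set $\psi(s)=+\infty$.

\begin{lemma}\label{lemma-piece}
If $\cF$ is a polyhedron and the game is not trivial, then $z_0$ and $S$ can be chosen so that $\psi$ is finite and affine, with negative slope, on an interval of positive length.
\end{lemma}

Such an interval is all that the opponent needs.

\begin{lemma}\label{lemma-threshold}
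If $\psi$ is finite and affine with slope $-\kappa<0$ on a closed interval of length $2\rho>0$, then
\[
R_T\game\ \ge\ \frac{\rho\,\min(1,\kappa^2)}{4+2\kappa}\,\sqrt{T}\qquad\text{for all }T\ge1 .
\]
\end{lemma}

Here is the idea. Whatever the player does, the opponent can either charge more than $s$ with a move from $S$, or charge at least $\psi(s)$ with $z_0$. It lowers $s$ slightly in the first case and raises it slightly in the second, by steps of order $1/\sqrt{T}$. The player is compared with the solution of \eqref{eq-psi} at the final threshold. If the threshold oscillates, the player falls behind a little on each round trip. If it drifts far, the player has overpaid all along the way, and the opponent preserves this lead by freezing the threshold. The two terms on the right of \eqref{eq-square} account for these two effects.

Together the lemmas give the main result, which contains Theorems 2 and 3 of \cite{FJ}.

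\begin{theorem}\label{thm-main}
Let $\ell$ be of the form \eqref{eq-loss}, let Assumption~\ref{assumption} hold, and let $\cF$ be a polyhedron. If the game is trivial, then $R_T\game=0$ for all $T$. Otherwise there is $c>0$ such that $R_T\game\ge c\sqrt{T}$ for all $T\ge1$.
\end{theorem}

Lemma~\ref{lemma-threshold} does not require $\cF$ to be a polyhedron. Take, for instance, the hinge loss $\ell((x,y),f)=\max(0,1-yx^\tr f)$ with $x,f\in B_2(0,1)$ and $y\in\{-1,1\}$. Fix a unit vector $x$, and let $z_0=(x,-1)$ and $S=\{(x,1)\}$. Then $\psi(s)=2-s$ on $[0,2]$, so $R_T\ge\sqrt{T}/6$.

\paragraph{Remark about the opponent.}
The bound extends to a randomized player facing a sequence fixed in advance. Run the opponent against the means $\mathbb{E}[f_t]$, which are determined by $z_1,\dots,z_{t-1}$, and use the convexity of $\ell(z_t,\cdot)$. The resulting sequence depends on the player's strategy. The proof in \cite{FJ} has a by-product that ours lacks, namely a single i.i.d.\ distribution that is hard for all players.

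\section{Logarithmic bounds}

The opponent above follows a reference, holds the player to the loss of that reference, and freezes the reference once it has moved far enough. On the ball we can do the same, taking as the reference Follow-The-Leader with a fictitious history of about $\sqrt{T}$ rounds.

\begin{theorem}\label{thm-ball}
Let $\ell(z,f)=z^\tr f$ and $\cF=B_2(0,1)$, and let $\cZ$ be compact with $0\notin\conv(\cZ)$. If the game is not trivial, then $R_T\game=\Theta(\log T)$.
\end{theorem}

This is Theorem 5 of \cite{FJ}, with the necessary exclusion of trivial games made explicit. The proof there assumes that $\cZ$ has an interior point. It expands the regret against a dependent random process in a power series and estimates every term. Ours uses one identity for both the upper and the lower bound.

\section{Appendix: proofs}

\subsection{Proof of Lemma \ref{lemma-piece}}\label{proof-piece}

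The zero sets of the losses $\ell(z,\cdot)$ in $\cF$ are compact and have empty intersection. Hence finitely many losses already have no common zero. Take a minimal such set of moves, call one of them $z_0$, and let $S$ consist of the others. The losses in $S$ have a common zero, by minimality, and $\ell(z_0,\cdot)$ is positive at every such point. Therefore $0<\psi(0)<\infty$. For large $s$, a zero of $\ell(z_0,\cdot)$ is feasible in \eqref{eq-psi}, so $\psi(s)=0$.

The epigraph of $\psi$ is the projection on the $(s,r)$-plane of the polyhedron
\[
\{(f,s,r)\ :\ f\in\cF,\ \ \ell(z_0,f)\le r,\ \ \ell(z,f)\le s\text{ for all }z\in S\}.
\]
Thus the graph of $\psi$ over $[0,\infty)$ is a polygonal line with finitely many pieces. It descends from $\psi(0)>0$ to $0$, so one of its pieces has negative slope.

\subsection{Proof of Lemma \ref{lemma-threshold}}\label{proof-threshold}

Write the interval as $[s_1-\rho,s_1+\rho]$ and let $\eta=\rho/((2+\kappa)\sqrt{T})$. The opponent starts with the threshold $s_1$. In round $t$, having seen $f_t$, it acts as follows.
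\begin{enumerate}
\item[(a)] If some $z\in S$ has $\ell(z,f_t)>s_t$, it plays such a $z$ and sets $d_t=1$.
\item[(b)] Otherwise it plays $z_0$ and sets $d_t=-\kappa$.
\end{enumerate}
Let $\tau$ be the first round $t$ with $|d_1+\dots+d_t|\ge\sqrt{T}$, or $\tau=T$ if there is none. The opponent sets $s_{t+1}=s_t-\eta d_t$ for $t\le\tau$, and $s_{t+1}=s_t$ afterwards. All thresholds stay in the interval, because for $t\le\tau$
\[
\eta\,|d_1+\dots+d_t|\le\eta\,(\sqrt{T}+1+\kappa)\le\rho .
\]

Let $s^*=s_{\tau+1}$ be the final threshold, and let $f^*$ attain the minimum that defines $\psi(s^*)$. In case (a), the player pays more than $s_t$ and $f^*$ pays at most $s^*$. In case (b), $f_t$ is feasible for the threshold $s_t$, so the player pays at least $\psi(s_t)$, while $f^*$ pays $\psi(s^*)$. In both cases,
\[
\ell(z_t,f_t)-\ell(z_t,f^*)\ \ge\ d_t\,(s_t-s^*).
\]
Now $s_t-s^*$ equals $\eta\,(d_t+\dots+d_\tau)$ for $t\le\tau$ and vanishes for $t>\tau$. Summing over $t$ gives
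\[
r_T\ \ge\ \eta\sum_{t=1}^{\tau}d_t\,(d_t+\dots+d_\tau)
\ =\ \frac{\eta}{2}\bigg[\Big(\sum_{t=1}^{\tau}d_t\Big)^2+\sum_{t=1}^{\tau}d_t^2\bigg].
\]
If $\tau<T$, the first term in the bracket is at least $T$. If $\tau=T$, the second is at least $T\min(1,\kappa^2)$. So $r_T\ge\frac12\eta T\min(1,\kappa^2)$ however the player moves, which is the stated bound.

\subsection{Proof of Theorem \ref{thm-main}}\label{proof-main}

In a trivial game, the player ensures $r_T\le0$ by repeating a common minimizer, and the opponent ensures $r_T\ge0$ by repeating any move. In a non-trivial game, apply Lemma~\ref{lemma-piece} and then Lemma~\ref{lemma-threshold}.

\subsection{Proof of Theorem \ref{thm-ball}}

Let $M=\max_{z\in\cZ}\norm{z}$ and $\mu=\dist(0,\conv(\cZ))>0$. Given a vector $w_0$, put $w_t=w_0+z_1+\dots+z_t$, and let $u_t$ be a unit vector with $w_t=-\norm{w_t}u_t$. Then $u_t$ minimizes $w_t^\tr f$ over $\cF$, and $w_t^\tr(v-u_t)=\frac12\norm{w_t}\norm{v-u_t}^2$ for every unit vector $v$. Summation by parts gives the counterpart of \eqref{eq-square}:
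\begin{equation}\label{eq-ball}
\begin{aligned}
\sum_{t=1}^{n}z_t^\tr(u_{t-1}-u_n)
&=w_0^\tr(u_n-u_0)+\sum_{t=1}^{n}w_t^\tr(u_{t-1}-u_t)\\
&=\frac12\norm{w_0}\norm{u_n-u_0}^2+\frac12\sum_{t=1}^{n}\norm{w_t}\norm{u_t-u_{t-1}}^2 .
\end{aligned}
\end{equation}
Moreover $\norm{w_t}(u_{t-1}-u_t)=z_t+(\norm{w_t}-\norm{w_{t-1}})\,u_{t-1}$, so
\begin{equation}\label{eq-step}
\dist(z_t,\mathbb{R}u_{t-1})\ \le\ \norm{w_t}\norm{u_t-u_{t-1}}\ \le\ 2M .
\end{equation}

\paragraph{Upper bound.}
Take $w_0=0$ and let the player choose $f_t=u_{t-1}$. The regret is then \eqref{eq-ball} with $n=T$. By \eqref{eq-step} and $\norm{w_t}\ge\mu t$, it is at most $\sum_{t=1}^T 2M^2/(\mu t)=O(\log T)$.

\paragraph{Lower bound.}
The set $\cZ$ contains two linearly independent vectors $a$ and $b$. Otherwise it would lie on an open half-line from the origin, and the game would be trivial. The opponent takes $w_0=\sqrt{T}(a+b)$ and plays only $a$ or $b$. The vector $u_0$ does not depend on $T$ and is parallel to neither $a$ nor $b$. Hence there is $\rho>0$, independent of $T$, such that $a$ and $b$ are both at distance at least $\rho$ from $\mathbb{R}u$ for every unit vector $u$ with $\norm{u-u_0}<\rho$.

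Let $\tau$ be the first round $t$ with $\norm{u_t-u_0}\ge\rho$, or $\tau=T$ if there is none. In round $t$ put $k=\min(t-1,\tau)$. We have $w_k^\tr(f_t-u_k)\ge0$, and $w_k$ is a positive combination of $a$ and $b$. The opponent can therefore choose $z_t\in\{a,b\}$ with $z_t^\tr f_t\ge z_t^\tr u_k$. Comparing the player with $u_\tau$ shows that $r_T$ is at least \eqref{eq-ball} with $n=\tau$.

If $\tau<T$, the first term of \eqref{eq-ball} gives $r_T\ge\frac12\rho^2\norm{a+b}\sqrt{T}$. If $\tau=T$, then \eqref{eq-step} and $\norm{w_t}\le M(2\sqrt{T}+t)$ give
\[
r_T\ \ge\ \frac{\rho^2}{2M}\sum_{t=1}^T\frac1{2\sqrt{T}+t}
\ \ge\ \frac{\rho^2}{2M}\log\frac{(\sqrt{T}+1)^2}{2\sqrt{T}+1}
\ \ge\ \frac{\rho^2}{2M}\log\frac{\sqrt{T}}{2}.
\]
In both cases $r_T=\Omega(\log T)$, with constants that do not depend on the player.

\end{document}
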